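# MATRIX NORMS AT THE THRESHOLD AND THE RELAXATION TIME OF SPIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

Heat bath Glauber dynamics is rapidly mixing when some matrix norm of the dependency matrix is less than 1, but the resulting bound becomes void as the norm approaches 1. We determine what replaces it. Suppose that some norm is at most 1 and that the single-site conditional probabilities are bounded below. We show that the largest relaxation time over all boundary conditions is within a constant factor of the largest susceptibility. It is therefore $O(n)$ sweeps on $n$ sites, which is best possible. Under the same assumptions we prove a Kannan–Lovász–Simonovits type theorem for a single Gibbs distribution with susceptibility $\chi$: from any polynomially warm start, the dynamics mixes in $O(n^{\epsilon}\chi)$ sweeps, for every $\epsilon>0$. Finally, allowing hard constraints, we show that if some norm is at most 1, then the asymptotic convergence rate of systematic scan, in any order, is at least $2-o(1)$ times that of random update as the relaxation time grows.

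**1. Introduction.** By a *spin system* we mean a probability distribution $\pi$ on $[q]^n$, where $q\ge2$. The coordinates are called *sites* and their values *spins*. A *heat bath update* resamples one spin from its conditional distribution given the others. *Random update Glauber dynamics* updates uniformly random sites, and *systematic scan* updates the sites in a fixed cyclic order. We measure time in *sweeps* of $n$ updates. The *relaxation time* $T$ is defined by saying that random update has spectral gap $1/(nT)$.

A *dependency matrix* $R=(\varrho_{ij})$ bounds the effect, in total variation, of changing the spin at $i$ on the conditional distribution at $j$. Following work of Dobrushin [16] and Hayes [20], Dyer, Goldberg and Jerrum [17] proved that both dynamics mix rapidly if $\|R\|<1$ in any matrix norm. The corresponding bound on the relaxation time is $T\le(1-\|R\|)^{-1}$; see also Wu [31].

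This leaves open what happens at or near $\|R\|=1$. The equality case is raised in [17], Remark 2, where it is observed that the Dobrushin analysis appears unable to reach it. Even below the threshold the bound can be far from the truth. For the critical Curie–Weiss model it gives $O(n)$, whereas $T$ has order $\sqrt n$ [14]. It also leaves open whether systematic scan is faster than random update. The upper bounds in [17] differ by a factor close to 2 near the threshold, but a comparison of upper bounds cannot settle that conjecture.

There is a simple lower bound on $T$. Let the *susceptibility* $\chi$ be the largest eigenvalue of the covariance matrix of the indicators $\mathbf 1[\sigma_i=c]$. Testing linear functions gives $T\ge\chi$. We show that, under a matrix norm condition, this lower bound is essentially the truth.

Call $\pi$ *$b$-soft* if every single-site conditional probability is at least $b>0$. This does not restrict the degrees of the sites or the number of spins in an interaction. A *pinning*, or boundary condition, fixes the spins on a set of sites. Write $T^*$ and $\chi^*$ for the maxima of $T$ and $\chi$ over all pinnings, including the empty one. Always $\chi^*\le n$.

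THEOREM 1. *For every $b>0$ there are $c_0,C>0$ with the following property. If $\pi$ is $b$-soft and $\|R\|\le1+c_0/\chi^*$ in some matrix norm, then*
$$\chi^*\le T^*\le C\chi^*.$$
*In particular, if $\|R\|\le1$, then $T\le Cn$, and both dynamics are within total variation distance $\varepsilon$ of $\pi$ after $O(n(n+\ln\varepsilon^{-1}))$ sweeps from any start.*

Boundary conditions can increase the susceptibility greatly. Our second theorem involves only the susceptibility of $\pi$ itself. Here $\mathcal E$ is the Dirichlet form, normalized so that $T=\sup_f\operatorname{Var}f/\mathcal E(f)$.

THEOREM 2. *For all $b,\epsilon,K>0$ there is $C$ with the following property. If $\pi$ is $b$-soft and $\|R\|\le1$ in some matrix norm, then every function $f$ satisfies*
$$\operatorname{Var}f\le Cn^{\epsilon}\chi\,\mathcal E(f)+n^{-K}\|f\|_\infty^2.$$
*From any initial distribution with density at most $n^K$ relative to $\pi$, both dynamics are within total variation distance $n^{-K}$ of $\pi$ after $O(n^\epsilon\chi)$ sweeps.*

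Kannan, Lovász and Simonovits [22] conjectured that linear functions determine the Poincaré constant of a log-concave density, up to a constant factor. Chen [11] proved this up to a subpolynomial factor, and Klartag [24] up to a logarithmic one. Theorem 2 is a counterpart of Chen's theorem, with the norm condition in place of log-concavity. We have not been able to remove its additive term, so it says nothing about sets of superpolynomially small probability.

Our third theorem allows hard constraints. Let $\rho$ be the spectral radius of one scan on functions of mean zero, and put $T_{\rm s}=1/\ln(1/\rho)$. This is the asymptotic number of scans needed to reduce the error by a factor $e$. For random update, the corresponding number of sweeps lies between $T-1/n$ and $T$.

THEOREM 3. *Suppose heat bath dynamics is irreducible on the support of $\pi$. For every scan order and every matrix norm, $T_{\rm s}\le2\|R\|^2T+1$. If $\|R\|\le1$, then*
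$$T_{\rm s}\le\tfrac12\big(\sqrt T+2\big)^2.$$

Thus, under the norm condition, every scan is faster than random update once $T\ge30$, and it is asymptotically at least twice as fast. This compares the true rates of convergence. It is not a comparison of worst-case total variation mixing times.

1.1. *Applications and earlier work.* Theorem 1 reduces a dynamical question to a static one, without losing a power of $n$. Here is an instance.

COROLLARY 4. *Consider the Ising model on $\{\pm1\}^n$ with couplings $J_{ij}\ge0$ and fields $h_i$ of either sign. Suppose that $\sum_jJ_{ij}+|h_i|\le H$ for all $i$, and that $(\tanh J_{ij})$ has spectral radius at most 1. Let $\chi_0$ be the largest eigenvalue of the zero-field correlation matrix. Then $T^*\le C(H)\chi_0$. If $h=0$, then also $T\ge\chi_0/2$.*

A bound on $\chi^*$ is a form of *spectral independence* [2]. The general theory gives $T\le n^{O(\chi^*)}$, or, on bounded-degree graphs, a bound independent of $n$ but at least exponential in $\chi^*$ [2, 13]. The converse direction is studied in [1]. Neither upper bound is polynomial when $\chi^*$ diverges. Polynomial bounds at criticality have been obtained for particular two-spin systems [5, 9, 10, 21], by controlling the susceptibility along a family of subcritical models. Those results cover sparse critical models with $\|R\|>1$, which ours do not. Path coupling without contraction [7, 28] gives polynomial bounds in terms of a diameter, rather than the susceptibility.

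General comparisons between scan and random update lose powers of $n$ [19, 25]. For bounded-degree interactions the loss depends only on the degree [3, 6]. The first part of Theorem 3 replaces the degree by a matrix norm, and its proof follows the detectability lemma of [3]. The factor 2 is classical for certain Gaussian distributions; see [29].

We use $R$ only through a matrix of angles between subspaces. This matrix appears in Kassabov [23] and, as pairwise spectral influence, in Leake and Oveis Gharan [26]; both work strictly below the threshold. Our starting identity is of Bochner type [8], and we reveal spins at random as in the localization method [12, 18]. The potential function and the two-stage argument of Sections 3.3 and 3.4 are adapted from Chen [11].

For log-concave densities, localization adds curvature in all directions. Revealing random spins has no such immediate effect, since it may miss the sites on which a slow function depends. The main new step, in Section 3.1, shows that a slow function cannot be concentrated on so few sites.

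**2. Preliminaries.** Throughout, $C$ denotes a constant depending only on $b$, and from Section 3.3 onward also on $K$. Its value may change between occurrences. Note that $q\le1/b$ for a $b$-soft system. Norms and inner products of functions are in $L^2(\pi)$. Vectors have the Euclidean norm, and $\lambda(\cdot)$ denotes spectral radius.

2.1. *Matrix norms and angles.* We require $\varrho_{ij}$ to bound the total variation distance between the conditional laws of $\sigma_j$ given any two feasible configurations of the other sites that differ only at $i$. Matrix norms are submultiplicative, so $\lambda(R)\le\|R\|$.

Let $P_i$ be conditional expectation given all spins except $\sigma_i$, and let $Q_i=I-P_i$. These are orthogonal projections. For $V\subseteq[n]$ put
$$L_V=\sum_{i\in V}Q_i,\qquad\mathcal E_V(f)=\sum_{i\in V}\|Q_if\|^2.$$
We omit the subscript when $V=[n]$. Random update has transition operator $I-L/n$. The operator $L_V$ is the direct sum of the operators $L$ of the systems obtained by pinning $[n]\setminus V$.

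For $i\ne j$, let $D_{ij}$ be the orthogonal projection onto $\operatorname{ran}Q_i\cap\operatorname{ran}Q_j$, and put
$$W_{ij}=Q_iQ_j-D_{ij},\qquad\beta_{ij}=\|W_{ij}\|.$$
Here $\|W_{ij}\|$ is the operator norm, and $W_{ij}=Q_iW_{ij}Q_j=W_{ji}^*$. The *angle matrix* $B=(\beta_{ij})$, with zero diagonal, is symmetric and nonnegative. Write $\kappa=\lambda(B)$. Pinning restricts $W_{ij}$ to a direct summand, so it cannot increase $\kappa$.

LEMMA 5. *We have $\kappa\le\|R\|$ for every matrix norm.*

PROOF. Since $W_{ij}W_{ij}^*=Q_iQ_jQ_i-D_{ij}$, the number $\theta=\beta_{ij}^2$ is the largest eigenvalue of $Q_iQ_jQ_i$ below 1, if it is positive. In that case let $f$ be an eigenfunction, and put
$$g=P_iP_jf=P_jf-(1-\theta)f.$$
Then $g\ne0$, since $P_j$ is a projection, and $P_iP_jg=\theta g$.

Fix the spins outside $\{i,j\}$ so that $g$ is not identically zero. There $g$ is a nonconstant function of $\sigma_j$. Applying $P_j$ and then $P_i$ multiplies its oscillation by at most $\varrho_{ij}\varrho_{ji}$. Hence $\beta_{ij}\le\sqrt{\varrho_{ij}\varrho_{ji}}$.

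The rest is an inequality of Schwenk [30]. By continuity we may suppose $R$ is positive. Let $u,v$ be its left and right Perron vectors, and let $z_i=\sqrt{u_iv_i}$. Cauchy–Schwarz gives $Bz\le\lambda(R)z$. □

All three theorems will be proved with $\kappa$ in place of $\|R\|$.

LEMMA 6. *Let $g$ be a function and $V\subseteq[n]$. Put $a_i=\|Q_ig\|$ for $i\in V$, $a_i=0$ otherwise, and $e_i=a_i\|Q_iL_Vg\|$. Then:*

(i) $a^{\rm T}(I-B)a+\sum_{i\ne j\in V}\|D_{ij}g\|^2\le\|L_Vg\|^2$;

(ii) $a_i(a_i-(Ba)_i)\le e_i$ *for all* $i$;

(iii) *for every real vector $\omega$,*
$$\Big\|\sum_{i\in V}\omega_iQ_ig\Big\|^2\le\sum_i\omega_i^2e_i+\frac12\sum_{i,j}\beta_{ij}a_ia_j(\omega_i-\omega_j)^2.$$

PROOF. For distinct $i,j\in V$, put $m_{ij}=\operatorname{Re}\langle Q_ig,Q_jg\rangle$. Then $m_{ij}\ge\|D_{ij}g\|^2-\beta_{ij}a_ia_j$. Also
$$m_i:=\operatorname{Re}\langle Q_ig,L_Vg\rangle=a_i^2+\sum_{j\in V\setminus\{i\}}m_{ij},$$
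with $m_i\le e_i$ and $\sum_im_i=\|L_Vg\|^2$. This gives (i) and (ii). The left side of (iii) equals $\sum_i\omega_i^2m_i-\frac12\sum_{i\ne j}(\omega_i-\omega_j)^2m_{ij}$. □

2.2. *Pinning and susceptibility.* Let $\pi$ be $b$-soft; then so are its pinnings. For $x=(i,c)$, let $X_x=\mathbf 1[\sigma_i=c]$ and $\pi_x=\mathbb EX_x\ge b$. Put $\bar X=X-\mathbb EX$ and $\Sigma=\mathbb E\bar X\bar X^{\rm T}$, so that $\chi=\lambda(\Sigma)$.

The diagonal and the trace of $\Sigma$ show that $b/2\le\chi\le n$. Since $\mathcal E(\alpha^{\rm T}X)\le\|\alpha\|^2$, we have $\chi\le T$. For a system with no free sites we set $\chi=T=0$.

Sample $\sigma$ from $\pi$, and reveal each spin at an independent exponential time of mean 1. Let $S_t$ be the set revealed by time $t$, and let $\pi_t$ be the resulting pinned system. We call this the *pinning process*. A subscript $t$ on $\chi$, $T$ or $\operatorname{Var}$ refers to $\pi_t$.

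LEMMA 7. *Let $\pi$ be $b$-soft.*

(i) *For every $f$, the process $\exp(b^{-1}\int_0^t\chi_s\,ds)\operatorname{Var}_tf$ is a submartingale.*

(ii) *If $\pi'$ is obtained by pinning one site, then $T(\pi)\le b^{-2}\max\{1,T(\pi')\}$.*

PROOF. The expected rate at which the variance decreases at time zero is
$$\sum_i\operatorname{Var}\mathbb E[f\mid\sigma_i]=\sum_x\frac{\operatorname{Cov}(f,X_x)^2}{\pi_x}\le b^{-1}\chi\operatorname{Var}f.$$
The same holds in every pinned system, proving (i).

For (ii), the product of $\pi'$ with a uniform spin has relaxation time $\max\{1,T(\pi')\}$. The density of $\pi$ with respect to this product varies by a factor at most $b^{-2}$. Both $\operatorname{Var}f$ and $\|Q_if\|^2$ are minima of mean square errors, so they can be compared using this density. □

2.3. *The applicability of Theorems 1 and 2.* The following examples show that the order $n$ is attained, and that neither hypothesis can be dropped.

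EXAMPLE 1. On $\{0,1\}^n$, let the conditional probability of a 1, given $k$ ones elsewhere, be $(k+1)/(n+1)$ truncated to $[\frac14,\frac34]$. This defines an exchangeable, $\frac14$-soft system with $\|R\|_1\le1$. The distribution of the number of ones is constant and maximal on an interval of length about $n/2$. Hence $T\ge\chi=\Omega(n)$.

EXAMPLE 2. For even $n$, give the configuration $1^k0^{n-k}$ weight $2^{|k-n/2|}$, for $0\le k\le n$. Set $\sigma_0=1$ and $\sigma_{n+1}=0$. An update at $i$ copies the left neighbor with a probability $p_i\in\{\frac13,\frac23\}$, and otherwise copies the right neighbor. Thus we may take $\|R\|_1\le1$. But $k=n/2$ is a bottleneck, so $T$ is exponential in $n$.

EXAMPLE 3. The Curie–Weiss model at inverse temperature $1+\delta$, for fixed $\delta>0$, is soft and has $\|R\|_1\le1+\delta$. The sign of the magnetization takes exponential time to relax [14], although $\chi^*\le n$.

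**3. Relaxation time at the threshold.** In this section all systems are $b$-soft.

3.1. *Slow functions are spread over many sites.* We associate a random walk on the sites with a slow function. Softness will force this walk to visit new sites at a constant rate. Put $G=16/b$.

LEMMA 8. *Let $\theta>0$ and suppose $\kappa\le1+\theta$. Let $g$ be a real linear combination of eigenfunctions of $L_V$ with eigenvalues in $(0,\theta]$, normalized by $\mathcal E_V(g)=1$. Define $a$ as in Lemma 6. Let $Y$ be the continuous-time chain on $\{i:a_i>0\}$ with rates $\beta_{ij}a_j/a_i$, started from its reversible distribution $(a_i^2)$. For all $s,k>0$,*
$$\Pr(Y\text{ visits at most }k\text{ sites during }[0,s])\le6s\theta+6e^{-s/(2kG)}.$$

PROOF. Put $d_j^2=\sum_{i\in V\setminus\{j\}}\|D_{ij}g\|^2$. The spectral assumption gives $\mathcal E_V(L_Vg)\le\theta^2$ and $\|L_Vg\|^2\le\theta$. By Cauchy–Schwarz and Lemma 6(i),
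$$\sum_ie_i\le\theta,\qquad\sum_{j\in V}d_j^2\le2\theta.\tag{1}$$

Let $\zeta$ be an independent exponential time of mean $s$. Let $G_{ij}$ be the expected time that $Y$, started at $i$, spends at $j$ before $\zeta$. Fix $j$ with $a_j>0$, and put $\omega_i=G_{ij}/G_{jj}$, with $\omega_i=0$ where $a_i=0$. Then $0\le\omega_i\le1$ and $\omega_j=1$. The resolvent equation for $G_{\cdot j}$ gives
$$\frac12\sum_{i,l}\beta_{il}a_ia_l(\omega_i-\omega_l)^2+\frac1s\sum_ia_i^2\omega_i^2=\frac{a_j^2}{G_{jj}}.\tag{2}$$

Let $\partial f(\sigma)=f(\sigma)-f(\sigma^{j\to1})$, where $\sigma^{j\to1}$ has the spin at $j$ reset to 1. Softness gives $\|\partial\|\le2b^{-1/2}$. We have $\partial g=\partial Q_jg$ and $Q_j\partial g=Q_jg$.

For $i\ne j$, the function $g-D_{ij}g$ lies in $\operatorname{ran}P_i+\operatorname{ran}P_j$. The operator $Q_i\partial$ vanishes on both of these ranges. Consequently
$$\|\partial g\|\le2b^{-1/2}a_j,\qquad\|Q_i\partial g\|\le2b^{-1/2}\|D_{ij}g\|.$$
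Put $w=\sum_{i\in V}\omega_iQ_ig$. Then
$$a_j^2=\langle\partial g,w\rangle-\sum_{i\in V\setminus\{j\}}\omega_i\langle Q_i\partial g,Q_ig\rangle\le\frac2{\sqrt b}\Big(a_j\|w\|+d_j\Big(\sum_i\omega_i^2a_i^2\Big)^{1/2}\Big).$$
Apply (2) to the last sum, divide by $a_j$ and square. Lemma 6(iii) and (2) then give
$$a_j^2\le\frac8b\Big(\sum_i\omega_i^2e_i+\frac{a_j^2}{G_{jj}}+\frac{sd_j^2}{G_{jj}}\Big).$$
If $G_{jj}\ge G$, we can absorb the middle term and use $\omega_i^2\le G_{ij}/G$, obtaining
$$a_j^2\le\sum_iG_{ij}e_i+sd_j^2.$$
Since $\sum_jG_{ij}=s$, summing and using (1) yields
$$\sum_{j:\,G_{jj}\ge G}a_j^2\le3s\theta.\tag{3}$$

Let $\ell_u$ be the time spent at the site $Y_u$ during $[u,u+s]$. Starting from $j$, the time spent at $j$ before $\zeta$ is exponential with mean $G_{jj}$. Also $\Pr(\zeta>s)=e^{-1}$. Thus (3) and stationarity imply
$$\Pr(\ell_u\ge y)\le3s\theta+e^{1-y/G}.$$

Each site visited during $[0,s]$ contributes measure at most $y$ to the set $\{u\le s:\ell_u<y\}$. Take $y=s/(2k)$. If at most $k$ sites are visited, then $\ell_u\ge y$ on at least half of $[0,s]$. Markov's inequality completes the proof. □

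Given $s$, assign to a walk $i_0,\dots,i_m$ the weight
$$e^{-s}\frac{s^m}{m!}\prod_{r=1}^m\beta_{i_{r-1}i_r}.$$
The total weights between pairs of sites form the matrix $N=e^{-s(I-B)}$. Given also $k$ and $S\subseteq[n]$, let $N_S$ count only the walks that avoid $S$ and visit more than $k$ distinct sites. It is symmetric, and the following inequalities hold entrywise:
$$0\le N_S\le N,\qquad\mathbb EN_{S_t}\le e^{-tk}N.\tag{4}$$

COROLLARY 9. *In the setting of Lemma 8, if $S\cap V=\varnothing$, then*
$$a^{\rm T}N_Sa\ge1-7s\theta-6e^{-s/(2kG)}.$$

PROOF. Put $\phi_i=1-(Ba)_i/a_i$ where $a_i>0$. A trajectory of $Y$ on $[0,s]$ through $i_0,\dots,i_m$ has density, with respect to its jump times,
$$a_{i_0}a_{i_m}e^{-s}\prod_r\beta_{i_{r-1}i_r}\cdot\exp\Big(\int_0^s\phi(Y_u)\,du\Big).$$
If $\mathcal A$ is the event that $Y$ visits more than $k$ sites, it follows that
$$a^{\rm T}N_Sa\ge\mathbb E\big[e^{-\int_0^s\phi(Y_u)du};\mathcal A\big]\ge\Pr(\mathcal A)-s\sum_ia_i^2\max\{\phi_i,0\}.$$
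The last sum is at most $\theta$, by Lemma 6(ii) and (1). Now apply Lemma 8. □

3.2. *Random pinning.* Corollary 9 and (4) show that a random set of pinned sites leaves little room for slow functions.

LEMMA 10. *Let $t>0$.*

(i) *If $u\ge1/t$ and $\kappa\le1+1/u$, then every $f$ satisfies*
$$\mathbb E[\operatorname{Var}_tf;\ T_t\le u]\le Ct^{-1}(ut)^{1/4}\mathcal E(f).$$

(ii) *Suppose $\kappa\le1$, there are at most $n$ sites, and $n\ge2$, $K>0$. With probability at least $1-2n^{-K-3}$,*
$$T^*(\pi_t)\le C(K+4)t^{-1}\ln n.$$

PROOF. (i) Write $S=S_t$ and $V=[n]\setminus S$. Let $\Pi_\theta$ be the spectral projection of $L_V$ onto $(0,\theta]$. We first show that
$$\mathbb E\,\mathcal E_V(\Pi_\theta f)\le C(\theta/t)^{3/4}\mathcal E(f)\qquad(1/u\le\theta\le t).\tag{5}$$
Put $r=(t/\theta)^{1/8}$, $k=r/t$ and $s=r^2/t$, so that $s\theta=r^{-6}\le1$.

If $\Pi_\theta f\ne0$, normalize it as in Lemma 8, and let $a$ be the associated unit vector. Since $\|N_S\|_2\le\|N\|_2\le e^{s\theta}$, Corollary 9 gives
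$$\|a-N_Sa\|^2\le1+e^{2s\theta}-2a^{\rm T}N_Sa\le Cr^{-6}.$$
Let $y_i=\|Q_if\|$, so that $\|y\|^2=\mathcal E(f)$. Since $\mathcal E_V(\Pi_\theta f)=\sum_{i\in V}\langle Q_if,Q_i\Pi_\theta f\rangle$,
$$\mathcal E_V(\Pi_\theta f)^{1/2}\le y^{\rm T}a\le\|N_Sy\|+Cr^{-3}\|y\|.$$
The vector $y$ does not depend on $S$. By (4),
$$\mathbb E\|N_Sy\|^2\le\mathbb E\,y^{\rm T}N_SNy\le e^{2-r}\|y\|^2.$$
This proves (5).

When $T_t\le u$, all nonzero eigenvalues of the pinned system are at least $1/u$. Divide those up to $t$ into dyadic intervals. The expectation in (i) is then at most
$$\frac{\mathcal E(f)}t+\sum_{j\ge0:\,2^j\le ut}\frac{2^{j+1}}t\,\mathbb E\,\mathcal E_V(\Pi_{2^{-j}t}f),$$
and (5) gives the result.

(ii) Take $k=(K+4)t^{-1}\ln n$, $s=8Gk$ and $\theta=1/(20s)$. Suppose that some $L_V$, with $V\cap S_t=\varnothing$, has an eigenvalue in $(0,\theta]$. Corollary 9 gives
$$\mathbf 1^{\rm T}N_{S_t}\mathbf 1\ge a^{\rm T}N_{S_t}a\ge\tfrac12.$$
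By (4), the left side has expectation at most $ne^{-tk}=n^{-K-3}$. Apply Markov's inequality. □

PROOF OF THEOREM 1. We have already seen that $\chi^*\le T^*$. With $C$ as in Lemma 10(i), choose $\Lambda\ge2$ such that $C\Lambda^{-3/4}<e^{-1}$, and put $c_0=b^3/\Lambda$.

Suppose that some pinning has relaxation time greater than $\Lambda\chi^*/b$, a number which is at least 1. Choose such a pinning $\nu$ with as few free sites as possible, and let $u=T(\nu)$. Then $T^*(\nu)=u$. Lemma 7(ii) gives $u\le\Lambda\chi^*/b^3$, so $\kappa\le1+1/u$.

Choose $f$ with variance 1 and Dirichlet form $1/u$ under $\nu$. Run the pinning process from $\nu$ until time $t=\Lambda/u$. Lemmas 7(i) and 10(i) give
$$e^{-1}<e^{-t\chi^*/b}\le\mathbb E\operatorname{Var}_tf\le C\Lambda^{-3/4}<e^{-1},$$
a contradiction. The assertions about mixing are proved at the end of Section 4. □

PROOF OF COROLLARY 4. The system is soft, with $b$ depending only on $H$. We may take $\varrho_{ij}=\tanh J_{ij}$, so that $\|R\|_2\le1$.

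Ding, Song and Sun [15] proved that, in a ferromagnetic Ising model with arbitrary fields, including infinite ones, $\operatorname{Cov}(\sigma_i,\sigma_j)$ is at most its zero-field value. It is nonnegative by the FKG inequality. Since $\chi$ is half the largest eigenvalue of the spin covariance matrix, $\chi^*\le\chi_0/2$. If $h=0$, then $\chi=\chi_0/2$. Apply Theorem 1. □

3.3. *Growth of the covariance matrix.* For Theorem 2, we must show that random pinning does not increase $\chi$ too much.

Fix $K\ge2$ and a large $n$. Let $\mathcal F$ be the class of $b$-soft systems on at most $n$ sites with $\kappa\le1$. It is closed under pinning. For $\pi\in\mathcal F$ define
$$\hat T=\max_{f\ne0}\frac{\operatorname{Var}f}{\mathcal E(f)+n^{-K}\|f\|_\infty^2}.$$
The same $n$ is used for every member of $\mathcal F$. Since $\|\bar X\|^2\le2n$, linear test functions and Theorem 1 give
$$\chi/3\le\hat T\le T^*\le Cn.\tag{6}$$

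LEMMA 11. *Let $p\ge3$ be an integer. If $\Sigma,\Xi$ are symmetric matrices with $\Sigma\succeq0$ and $-\Sigma\preceq b\,\Xi\preceq\Sigma$, then*
$$\operatorname{tr}(\Sigma+\Xi)^p\le\operatorname{tr}\Sigma^p+p\operatorname{tr}(\Sigma^{p-1}\Xi)+(2/b)^p\operatorname{tr}(\Sigma^{p-2}\Xi^2).$$

PROOF. Put $A=\operatorname{tr}(\Sigma^{p-2}\Xi^2)$. If $v$ is a unit eigenvector of $\Xi$ with eigenvalue $\xi$, Jensen's inequality gives
$$|b\xi|^{p-2}\le(v^{\rm T}\Sigma v)^{p-2}\le v^{\rm T}\Sigma^{p-2}v.$$
Hence $\operatorname{tr}|\Xi|^p\le b^{2-p}A$.

In the expansion of the left side, each term containing $m\ge2$ copies of $\Xi$ has the form $\operatorname{tr}\prod_{i=1}^m(\Sigma^{s_i}\Xi)$, where $\sum_is_i=p-m$. Put $r_i=s_i/(p-2)$, with cyclic indices, and note that $r_i+r_{i+1}\le1$. The term equals $\operatorname{tr}\prod_i(F_i\Xi_i)$, where
$$F_i=|\Xi|^{r_i}\Sigma^{s_i}|\Xi|^{r_i},\qquad\Xi_i=\operatorname{sgn}(\Xi)|\Xi|^{1-r_i-r_{i+1}}.$$

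The Araki–Lieb–Thirring inequality [4] states that $\operatorname{tr}(Y^rZ^rY^r)^{1/r}\le\operatorname{tr}(YZY)$ for $Y,Z\succeq0$ and $0<r\le1$. Thus $F_i$ has Schatten $1/r_i$-norm at most $A^{r_i}$; for $r_i=0$ we use the operator norm. Measure $\Xi_i$ in the Schatten $p/(1-r_i-r_{i+1})$-norm. The reciprocals of all these exponents sum to 1. Hölder's inequality therefore bounds the term by
$$A^{(p-m)/(p-2)}\big(\operatorname{tr}|\Xi|^p\big)^{(m-2)/(p-2)}\le b^{-p}A.$$
There are fewer than $2^p$ such terms. □

LEMMA 12. *Let $\pi\in\mathcal F$ and let $p\ge3$ be an integer. With probability at least $1-n^{-K-1}$, for all $t\ge0$,*
$$\chi_t\le C\chi\,n^{(K+2)/p}\exp\Big(C^p\int_0^t\hat T_s\,ds\Big).$$

PROOF. Put $\Phi=n+\operatorname{tr}\Sigma^p$. We show that its expected rate of increase is at most $C^p\hat T\Phi$.

For $x=(i,c)$, pinning $\sigma_i=c$ replaces $\Sigma$ by $\Sigma+\Xi_x$, where
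$$\Xi_x=\frac{\xi_x}{\pi_x}-\frac{\Sigma_x\Sigma_x^{\rm T}}{\pi_x^2},\qquad\xi_x=\mathbb E[\bar X_x\,\bar X\bar X^{\rm T}],$$
and $\Sigma_x$ is column $x$ of $\Sigma$. Since $\pi_x\ge b$, we have $0\preceq\Sigma+\Xi_x\preceq\Sigma/b$. Also $\sum_c\pi_{(i,c)}\Xi_{(i,c)}\preceq0$. By Lemma 11, the rate of increase is at most
$$C^p\Big(\sum_x\operatorname{tr}(\Sigma^{p-2}\xi_x^2)+\sum_x(\Sigma^p)_{xx}(\Sigma^2)_{xx}\Big).\tag{7}$$
The second sum is at most $3\hat T\Phi$, because $(\Sigma^2)_{xx}\le\chi$.

For the first sum, choose orthonormal eigenvectors $v_1,v_2,\dots$ of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $y_i=v_i^{\rm T}\bar X$ and $\xi_{ijl}=\mathbb E\,y_iy_jy_l$. By symmetry in the three indices, the sum is
$$\sum_{i,j,l}\lambda_i^{p-2}\xi_{ijl}^2\le3\sum_i\lambda_i^{p-2}\sum_{j,l\ge i}\xi_{ijl}^2.$$

Fix $i$, and put $Z=\sum_{j,l\ge i}\xi_{ijl}v_jv_l^{\rm T}$ and $f=\bar X^{\rm T}Z\bar X$. Changing one spin adds to $X$ a difference $d$ of two coordinate vectors at that site. It changes $f$ by $2d^{\rm T}Z\bar X+d^{\rm T}Zd$. Therefore, with $\|\cdot\|_F$ the Frobenius norm,
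$$\mathcal E(f)\le C\big(\mathbb E\|Z\bar X\|^2+\|Z\|_F^2\big)\le C(\lambda_i+1)\|Z\|_F^2.$$
Moreover $\|f\|_\infty\le2n\|Z\|_F$. It follows that
$$\|Z\|_F^4=(\mathbb E\,y_if)^2\le\lambda_i\operatorname{Var}f\le C\hat T\lambda_i(\lambda_i+1)\|Z\|_F^2.$$
The first sum in (7) is thus at most $C\hat T\sum_i(\lambda_i^p+\lambda_i^{p-1})\le C\hat T\Phi$.

The same calculation applies to every pinning. Hence $\Phi_t\exp(-C^p\int_0^t\hat T_s\,ds)$ is a nonnegative supermartingale. Apply the maximal inequality, using $\Phi_0\le n(C\chi)^p$ and $\chi_t^p\le\Phi_t$. □

3.4. *The susceptibility of a single system.* Write $\ell=\ln n$. We begin with a criterion for bounding $\hat T$.

LEMMA 13. *Let $\pi\in\mathcal F$, $t>0$ and $u\ge1/t$. Suppose that, with probability at least $1-3n^{-K-1}$,*
$$\sup_{s\le t}\chi_s\le\frac b{2t}\qquad\text{and}\qquad T_t\le u.$$
*If $n$ is sufficiently large in terms of $b$, then $\hat T\le Ct^{-1}(ut)^{1/4}$.*

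PROOF. Let $f$ attain $\hat T$, with $\|f\|_\infty=1$. Then $\mathcal E(f)\le\operatorname{Var}f/\hat T$ and, by (6), $\operatorname{Var}f\ge bn^{-K}/6$.

Stop the pinning process at time $t$, or earlier if $\chi_s$ exceeds $b/(2t)$. By Lemma 7(i), the expected variance on stopping is at least $e^{-1/2}\operatorname{Var}f$. Outcomes violating the hypothesis contribute at most $3n^{-K-1}$. For large $n$, Lemma 10(i) now gives
$$\tfrac12\operatorname{Var}f\le\mathbb E[\operatorname{Var}_tf;\ T_t\le u]\le Ct^{-1}(ut)^{1/4}\operatorname{Var}f/\hat T.\qquad\square$$

The bound $\hat T_t\le C\ell/t$ from Lemma 10(ii) is too weak for use in Lemma 12, since the factor $\ell$ would enter an exponent. The next lemma reduces this factor.

LEMMA 14. *Let $\delta>0$. If $n$ is sufficiently large in terms of $b,K,\delta$, then every $\pi\in\mathcal F$ satisfies*
$$\hat T\le\max\{\ell^{-2/3}T^*,\ n^\delta\chi\}.$$

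PROOF. Suppose $\hat T>n^\delta\chi$, and put $t=\ell^{0.95}/T^*$. Then $\int_0^t\hat T_s\,ds\le\ell^{0.95}$ for every outcome. Apply Lemma 12 with a fixed integer $p\ge\max\{3,2(K+2)/\delta\}$. With probability at least $1-n^{-K-1}$,
$$\sup_{s\le t}\chi_s\le n^{2\delta/3}\chi\le n^{-\delta/3}T^*\le\frac b{2t}.$$
Lemma 13, with $u=T^*$, gives $\hat T\le C\ell^{-0.7125}T^*\le\ell^{-2/3}T^*$. □

PROOF OF THEOREM 2. Let $\Gamma$ be the supremum of $\hat T/\chi$ over the members of $\mathcal F$ with a free site. It is finite by (6). We claim that $\Gamma\le n^\epsilon$ for large $n$.

Suppose otherwise, and choose $\pi\in\mathcal F$ with $\hat T\ge\Gamma\chi/2$. Put $\delta=\epsilon/4$ and $I(t)=\int_0^t\hat T_s\,ds$. We apply Lemma 12 twice, with $p=\lceil\sqrt\ell\,\rceil$ and with a fixed $p$. For a constant $C_1\ge1$, and a constant $C_2$ depending also on $\epsilon$, this gives
$$\chi_t\le\chi\,e^{C_1\sqrt\ell}\exp\big(e^{C_1\sqrt\ell}I(t)\big),\tag{8}$$
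$$\chi_t\le C\chi\,n^\delta\exp\big(C_2I(t)\big)\tag{9}$$
for all $t$, except with probability $2n^{-K-1}$. Set
$$t_1=e^{-3C_1\sqrt\ell}/\hat T,\qquad t_2=\ell/\hat T.$$

Apply Lemma 10(ii) at the $O(\sqrt\ell)$ times $2^jt_1\le t_2$. Since $T^*(\pi_t)$ is nonincreasing,
$$T^*(\pi_t)\le C\ell/t\qquad(t_1\le t\le t_2),\tag{10}$$
except with probability $n^{-K-1}$. Assume that (8)–(10) hold.

As long as $I(t)\le e^{-C_1\sqrt\ell}$, the definition of $\Gamma$ and (8) give
$$\hat T_t\le\Gamma\chi_t\le2e^{1+C_1\sqrt\ell}\,\hat T.$$
The integral of this bound over $[0,t_1]$ is less than $e^{-C_1\sqrt\ell}$. By continuity of $I$, we conclude that $I(t_1)\le1$.

Next, as long as $I(t)\le\ell^{0.9}$, (9) gives $\chi_t\le n^{2\delta}\chi$. For such $t\in[t_1,t_2]$, Lemma 14 and (10) give
$$\hat T_t\le C\ell^{1/3}/t+n^{3\delta}\chi.$$
Now $\ln(t_2/t_1)=O(\sqrt\ell)$ and $t_2\chi\le2\ell n^{-4\delta}$. Integrating, we obtain $I(t)\le2+C\ell^{5/6}<\ell^{0.9}$. Continuity extends this bound up to $t_2$. Therefore
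$$\sup_{t\le t_2}\chi_t\le n^{2\delta}\chi\le\frac b{2t_2}.$$

We may now apply Lemma 13 with $t=t_2$ and $u=C\ell/t_2$. It yields $\hat T\le C\ell^{-3/4}\hat T$, which is impossible for large $n$. This proves the claim.

Use the claim with $K+2$ in place of $K$. Since $\hat T\le Cn$, we obtain
$$\operatorname{Var}f\le n^\epsilon\chi\,\mathcal E(f)+Cn^{-K-1}\|f\|_\infty^2,$$
which gives the stated inequality for large $n$. Bounded $n$ is covered by Theorem 1 and $\chi\ge b/2$. The assertion about mixing is proved at the end of Section 4. □

REMARK 1. For log-concave densities, a theorem of Milman [27] shows that sets of small measure cannot be much worse bottlenecks than sets of measure one half. An analogue under the norm condition would remove the additive term from Theorem 2. We leave this open.

**4. Systematic scan.** We now allow hard constraints, and assume only irreducibility. Label the sites so that one scan acts on functions as $P=P_n\cdots P_1$. Let $U$ be the strictly upper triangular part of $B$, so that $B=U+U^{\rm T}$. For a possibly complex function $f$, define
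$$f_0=f,\qquad f_i=P_if_{i-1},\qquad a_i=\|Q_if_{i-1}\|.$$

LEMMA 15. *We have $\|a\|^2=\|f\|^2-\|Pf\|^2$ and, for every $j$,*
$$\|Q_jPf\|\le(Ua)_j,\qquad a_j\le\|Q_jf\|+(U^{\rm T}a)_j.$$
*In particular,*
$$\mathcal E(Pf)\le\kappa^2\big(\operatorname{Var}f-\operatorname{Var}Pf\big).\tag{11}$$

PROOF. The identity follows by summing $a_i^2=\|f_{i-1}\|^2-\|f_i\|^2$. For $i\ne j$, we have $Q_jP_i=(Q_j-D_{ij})-W_{ji}$. The operator $Q_j-D_{ij}$ projects onto a subspace of $\operatorname{ran}Q_j$, so
$$\|Q_jf_i\|\le\|Q_jf_{i-1}\|+\beta_{ij}a_i.$$
Sum this over $i>j$, using $Q_jf_j=0$, and then over $i<j$. Finally, $\|U\|_2\le\|B\|_2=\kappa$ gives (11). □

PROOF OF THEOREM 3. By (11),
$$\operatorname{Var}Pf\le\frac{\kappa^2T}{1+\kappa^2T}\operatorname{Var}f.\tag{12}$$
Since $1/\ln(1+y)\le1/y+1/2$ for $y>0$, this implies $T_{\rm s}\le2\kappa^2T+1$.

Now suppose $\kappa\le1$ and $\rho>0$. Choose $f$ of mean zero and norm 1 with $Pf=zf$ and $|z|=\rho$. Put $x=\sqrt{(1+\rho)/(1-\rho)}$.

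Lemma 15 gives $\|a\|^2=1-\rho^2$ and $a\le\rho^{-1}Ua+U^{\rm T}a$. Taking the inner product with $a$, we find that $\hat a=a/\|a\|$ satisfies
$$\hat a^{\rm T}B\hat a\ge\frac{2\rho}{1+\rho}=1-x^{-2}.$$

Let $h$ solve $Lh=f$, and put $y_i=\|Q_ih\|$. Then $\tau=\|y\|^2=\langle h,f\rangle\le T$. By Lemma 6(i), the vector $\hat y=y/\|y\|$ satisfies $\hat y^{\rm T}B\hat y\ge1-1/\tau$. Lemma 15 also gives
$$\rho=|\langle Lh,Pf\rangle|\le y^{\rm T}Ua.\tag{13}$$

Both $\hat a$ and $\hat y$ nearly maximize the quadratic form of $B$. We use this to show that the triangular part accounts for only about half of $\hat y^{\rm T}B\hat a$. Let $v=\hat a+\mathrm i\hat y$. Since $U$ is nonnegative,
$$|v^*Uv|\le\tfrac12|v|^{\rm T}B|v|\le1.$$
The real part of $v^*Uv$ is
$$m=\tfrac12(\hat a^{\rm T}B\hat a+\hat y^{\rm T}B\hat y)\ge1-\tfrac12(x^{-2}+\tau^{-1}).$$
Its imaginary part therefore satisfies
$$|\hat y^{\rm T}U\hat a-\hat a^{\rm T}U\hat y|\le\sqrt{2(1-m)}\le x^{-1}+\tau^{-1/2}.$$
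Also $\hat y^{\rm T}U\hat a+\hat a^{\rm T}U\hat y=\hat y^{\rm T}B\hat a\le1$. Substituting into (13),
$$x-x^{-1}=\frac{2\rho}{\sqrt{1-\rho^2}}\le\sqrt T\,(1+x^{-1})+1.$$
Dividing by $1+x^{-1}$ gives $x\le\sqrt T+2$. The result follows from $1/\ln(1/\rho)\le x^2/2$. □

REMARK 2. The constant $\frac12$ cannot be improved. For two uniform $\pm1$ spins with correlation $\beta\in(0,1)$, we have $\|R\|_1=\beta$, $T=1/(1-\beta)$ and $\rho=\beta^2$. Thus $T_{\rm s}/T\to\frac12$ as $\beta\to1$.

It remains to prove the mixing assertions. Densities evolve under $I-L/n$ for random update, and under the reversed scan for systematic scan. Neither operator increases the supremum norm.

In Theorem 1, an initial density is at most $b^{-n}$. The spectral gap and (12) show that its variance falls by a constant factor every $O(1+T)$ sweeps. This gives the stated bound.

For Theorem 2, apply its inequality with $\epsilon/2$ and $4K+2$ in place of $\epsilon$ and $K$. Each density $f$ along the evolution satisfies
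$$\operatorname{Var}f\le H\mathcal E(f)+\eta,\qquad\eta=n^{-2K-2},\quad1\le H=O(n^{\epsilon/2}\chi).$$
A random update reduces the variance by at least $\mathcal E(f)/n$. Hence it multiplies the upper bound on $\operatorname{Var}f-\eta$ by $1-1/(nH)$. By (11), a scan multiplies that bound by $H/(1+H)$. After $O(H\ln n)=O(n^\epsilon\chi)$ sweeps the variance is at most $2\eta$, so the total variation distance is at most $n^{-K}$. □
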